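\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{scheme}{Scheme}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\tE}{\tilde{E}}
\newcommand{\hx}{\hat{x}}
\newcommand{\Emin}{E_{\min}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Energy Cost of Known Interference in Universal Joint Source--Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

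\begin{abstract}
We study the energy needed to convey a Gaussian source over a Gaussian channel when the transmitter does not know the noise level but knows, noncausally, an additive white Gaussian interference. Bandwidth and blocklength are unlimited. Such interference is free at a known noise level; we show that it is not free when a distortion profile must be met at all noise levels. For receivers with Gaussian side information of unknown quality, which must improve on it by a noise-dependent factor down to a fixed resolution, we determine the minimum energy exactly, for every profile and interference level. For the quadratic profile, strong interference multiplies this energy by $1.586$. Without side information, we determine the minimum energy of every monotone profile within a factor of two in the limit of strong interference. In particular, the linear profile, which uncoded transmission meets on a clean channel, requires energy that grows logarithmically with the interference level.
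\end{abstract}

\section{Introduction}
\label{s:intro}

A battery-powered sensor rarely knows how noisy its links are, or how much its listeners already know about the measured signal. It may, however, know other signals that occupy the same band. One would like a single transmission to be economical in energy, to improve gracefully with the conditions of each listener, and to be unaffected by the known interference.

The first two demands are captured by the following problem of K\"oken and Tuncel \cite{KT}. A standard Gaussian source is sent over an infinite-bandwidth additive white Gaussian noise (AWGN) channel with two-sided spectral density $N/2$, and the distortion may not exceed a profile $\mF(N)$ at any $N>0$. The main examples are the polynomial profiles
\begin{align}
\label{eq:poly}
  \mF(N)=\frac{1}{1+(\tE/N)^L},\qquad L\ge1,\ \tE>0 .
\end{align}
For $L=1$, uncoded transmission is optimal and uses energy $\tE/2$ per sample \cite{KT}. For $L=2$, Baniasadi and Tuncel \cite{BT} (see also \cite{BKT}) bounded the minimum energy by\footnote{These works take the noise variance per dimension to be $N$, and obtain the constants $0.906$ and $2.32$. We use $N/2$, as in \cite{LK}, which halves them. The constants are quoted in \cite{LK} without this conversion.}
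\begin{align}
\label{eq:BT}
  0.453\,\tE\le\Emin\le1.16\,\tE .
\end{align}

Lev and Khina \cite{LK} met the profiles \eqref{eq:poly} with layers of modulo-lattice modulation (MLM), using energy $1.961\,\tE$ for $L=2$. Modulo operations can exploit side information (SI) at the receiver and cancel interference known at the transmitter. On these grounds, \cite{LK} closes by proposing extensions of the scheme, among them to SI of unknown quality. We ask how well any scheme with these two capabilities can perform.

When all the parameters are known, the interference costs nothing, by Costa's dirty-paper theorem \cite{Costa83} and source--channel separation \cite{MS}. Kochman and Zamir \cite{KZ}, and Wilson, Narayanan and Caire \cite{WNC}, attained this optimum with MLM and with a random-coding counterpart, and evaluated these schemes away from their design noise level. Nayak, Tuncel and G\"und\"uz \cite{NTG} combined dirty-paper coding with Tuncel's joint decoding \cite{Tuncel} to serve several receivers with SI. These are achievability results, and their benchmark is the interference-free channel. Profiles that depend on both the noise and the SI were studied, without interference, in \cite{BTSI}.

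In this work, we prove a lower bound that depends on the interference, and construct a layered scheme that attains it in the setting of unknown SI. Suppose that a receiver that sees the source in Gaussian noise of variance $\sigma^2$ must reach distortion $\sigma^2\mF(N)$, for all $N$ and $\sigma^2$, down to a resolution $\Dmin$ [see \eqref{eq:univ}]. We find the minimum energy for every profile, resolution and interference level. For $L=2$,
\begin{align}
\label{eq:headline}
  \frac{\Emin}{\frac{\tE}{2}\log\frac1{\Dmin}}=
  \begin{cases}
    \frac12, & \text{no interference},\\[2pt]
    \frac{\sqrt5}{6}+\frac12\arctan\frac{\sqrt5}{2}, & \text{strong interference},
  \end{cases}
\end{align}
where the second value, about $0.793$, is the limit as the interference level grows.

For the original setting of \cite{KT,LK}, without SI, we show that under strong interference no scheme can save more than half the energy of separate layered coding. For $L=2$, a scheme that tolerates all interference levels needs at least $\pi\tE/4\approx0.785\,\tE$; the best previous bound known to us is the one inherited from \eqref{eq:BT}. For $L=1$, no such scheme has finite energy.

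We set up the problem in Sec.~\ref{s:problem} and collect known tools in Secs.~\ref{s:transport} and \ref{s:dpc}. Sec.~\ref{s:main} contains the scheme and the theorems, Sec.~\ref{s:numeric} evaluates them, and Secs.~\ref{s:summary} and \ref{s:future} discuss what they leave open. The main proofs are in the appendices.

\subsection{Notation}

Logarithms are natural and $a^+\triangleq\max\{a,0\}$. We write $\mN_s$ for the centered Gaussian law on $\reals^n$ with covariance $sI_n$, $*$ for convolution, $h$ for differential entropy, and $\KL$ for relative entropy. The cosine of the angle between two vectors is $\cos(a,b)$. Limits of random quantities are in probability.

\section{Problem Statement}
\label{s:problem}

\textit{Source.} The vector $x\in\reals^k$ has independent standard Gaussian entries.

\textit{Channel.} The transmitted waveform is corrupted by white Gaussian interference and by AWGN, with two-sided spectral densities $S/2$ and $N/2$. We call $S\in[0,\infty)$ and $N>0$ their levels. A code uses any finite number $n$ of orthonormal waveforms. After the coordinates are multiplied by $\sqrt2$, the output is
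\begin{align}
  y=u+v+\sqrt N z,\qquad v\sim\mN_S,\quad z\sim\mN_1,
\end{align}
where $x$, $v$ and $z$ are independent.

\textit{Transmitter.} Knows $S$, and maps $(x,v)$ to an input $u$. The code has energy $E$ per sample if $\|u\|^2\le2kE$ for all $(x,v)$.

\textit{Receiver.} Observes $y$ and the SI $j=\sqrt\gamma\,x+z'$, where $z'$ is an independent standard Gaussian vector and $\gamma\ge0$. The pair $(N,\gamma)$ is known to the receiver only.

\textit{Distortion.} The distortion of the code is
\begin{align}
  d(N,\gamma)\triangleq\tfrac1k\,\E\big\|x-\E[x|y,j]\big\|^2 .
\end{align}
It is nondecreasing in $N$ and nonincreasing in $\gamma$, since a receiver can add noise to its observations.

\textit{Regime.} A requirement is a function $D(N,\gamma)$ with values in $(0,\infty]$. It is achievable with energy $E$ if, for every $\epsilon>0$, some code of energy $E+\epsilon$ has $d\le D+\epsilon$ for all $(N,\gamma)$. Both $k$ and $n/k$ may be arbitrarily large. The infimum of such $E$ is $\Emin(S)$. The problem of \cite{KT,LK} corresponds to $S=0$ and $\gamma=0$.

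\section{Background: Entropy and Optimal Transport}
\label{s:transport}

The lower bound uses four published results. In all of them $Z\sim\mN_1$, and all the vectors lie in $\reals^n$ and have finite second moments.

\begin{thm}[Costa \cite{Costa85}]
\label{thm:costa}
If $T$ is independent of $Z$, then $\exp\{\frac2n h(T+\sqrt NZ)\}$ is concave in $N>0$.
\end{thm}

\begin{thm}[Guo, Shamai and Verd\'u \cite{GSV}]
\label{thm:gsv}
If $T$ is independent of $Z$ and $J_\gamma=\sqrt\gamma\,T+Z$, then
$I(T;J_\gamma)=\frac12\int_0^\gamma\E\|T-\E[T|J_a]\|^2da$.
\end{thm}

A coupling of $Y$ and $G$ is \emph{optimal} if it maximizes $\E\ip YG$ among all couplings with the same marginals.

\begin{thm}[Brenier, Knott--Smith; see {\cite[Th.~2.12]{Villani}}]
\label{thm:brenier}
If $Y$ has a density, then an optimal coupling exists, and a coupling is optimal if and only if $G=\nabla\varphi(Y)$ for a convex function $\varphi$.
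\end{thm}

\begin{thm}[Talagrand \cite{Talagrand}]
\label{thm:talagrand}
If $G$ and $Z$ are optimally coupled, then $\E\|G-Z\|^2\le2\KL(P_G\|\mN_1)$. Equivalently,
\begin{align}
  \E\ip GZ\ge n+h(G)-h(Z).
\end{align}
\end{thm}

\section{Background: Spherical Quantization and Dirty-Paper Coding}
\label{s:dpc}

The same random quantizer will be applied to the source and to the interference. For $p\ge0$ and $q>0$, a \emph{$(p,q)$-quantizer} in $\reals^n$ consists of $\lceil(1+p/q)^{n/2}\rceil$ independent words, uniform on the sphere of radius $\sqrt{n(p+q)}$. It maps a vector to the word that has the largest inner product with it.

\begin{lem}
\label{lem:sphere}
(a) If $w$ is uniform on a centered sphere in $\reals^n$, $b\ne0$ and $0<\rho<1$, then
\begin{align}
  \Pr\big(\cos(w,b)\ge\rho\big)=(1-\rho^2)^{n/2}\e^{o(n)} .
\end{align}
(b) Let $\frac1n\|a\|^2\to p$, and let $\frac1n\|b\|^2$ be bounded in probability. If a $(p,q)$-quantizer independent of $(a,b)$ maps $a$ to $w$, then $\frac1n\|w-a\|^2\to q$ and $\frac1n\ip{w-a}{b}\to0$.
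\end{lem}

\begin{IEEEproof}
Part (a) is Shannon's estimate of a spherical cap \cite{Shannon}. Part (b) is immediate for $p=0$. For $p>0$, (a) and the number of words give $\cos(w,a)\to\sqrt{p/(p+q)}$. Hence the projection of $w$ on $a$ is $(1+o(1))a$. The rest of $w$ has squared norm $n(q+o(1))$ and, given $(a,b)$, a uniform direction in $a^\perp$.
\end{IEEEproof}

We use Costa's code to test candidate messages, as in \cite{Tuncel,NTG}.

\begin{scheme}[Costa band with energy $E_0$ and design level $\nu$]
\label{sch:costa}
The band has $n=Bk$ dimensions, $B\in\mathbb N$. Let $P=2E_0/B$ and $\alpha=P/(P+\nu)$. Every message has its own independent $(\alpha^2S,P)$-quantizer.

\textit{\textbf{Transmitter:}} Maps $\alpha v$ to a word $w$ with the quantizer of the message, and sends $u=w-\alpha v$.

\textit{\textbf{Receiver:}} Accepts every message whose quantizer has a word $w'$ with $\cos(w',y)\ge\rho-\eta$, where $\eta>0$ is small and
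\begin{align}
  \rho=\frac{P+\alpha S}{\sqrt{(P+\alpha^2S)(P+S+N)}} .
\end{align}
\end{scheme}

By Lem.~\ref{lem:sphere}(b), $\frac1k\|u\|^2\to2E_0$ and $\cos(w,y)\to\rho$, so the true message is accepted with probability tending to one. The quantizer of any other message is independent of $y$. By Lem.~\ref{lem:sphere}(a) and the union bound, its acceptance probability given $y$ has an exponent (in $k$) that, as $\eta\to0$, is at least Costa's rate
\begin{align}
\label{eq:costarate}
  \frac B2\log\frac{P+S+N}{S(1-\alpha)^2+N(1+\alpha^2S/P)} .
\end{align}
The exponent is also nonnegative. Since $\alpha=P/\nu+O(P^2)$, the positive part of \eqref{eq:costarate} tends to $E_0c_\nu(N)$ as $B\to\infty$, where
\begin{align}
\label{eq:cnu}
  c_\nu(N)\triangleq\frac{(\nu^2+2\nu S-NS)^+}{\nu^2(S+N)} .
\end{align}

\begin{remark}
For $S=0$, $c_\nu(N)=1/N$ is the capacity per unit energy at every $N$. As $S\to\infty$, $c_\nu(N)$ tends to $(2\nu-N)^+/\nu^2$, the tangent to this hyperbola at $\nu$. The area under the tangent is $2$ for every $\nu$, whereas the area under the hyperbola is infinite.
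\end{remark}

\section{Main Results}
\label{s:main}

The results are expressed through the following convex program.

\begin{defn}
\label{def:adm}
For $S>0$, a function $C:(0,\infty)\to[0,\infty)$ is \emph{admissible} if $(S+N)C(N)$ is convex and its \emph{cost}
\begin{align}
\label{eq:cost}
  \frac12\int_0^\infty\sqrt{\frac{S}{S+N}}\,C(N)\,dN
\end{align}
is finite. For $S=0$, the admissible functions are $C(N)=E/N$, with cost $E\ge0$. For a nonnegative function $R$, let $\mE_S(R)$ be the infimum of the cost over admissible $C\ge R$, and let
\begin{align}
  \mE_\infty(R)\triangleq\inf\Big\{\frac12\int_0^\infty C\,dN:\ C\ge R,\ C\text{ convex}\Big\},
\end{align}
with $\inf\emptyset=\infty$.
\end{defn}

The functional $\mE_S$ is monotone, subadditive and positively homogeneous, and $\mE_0(R)=\sup_NNR(N)$. The next lemma is proved in App.~\ref{app:adm}.

\begin{lem}
\label{lem:adm}
Let $0\le S<\infty$.
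\begin{enumerate}
\item[(a)] Each $c_\nu$ is admissible with unit cost. An admissible $C$ of cost $E$ is continuous and nonincreasing, and $C(\nu)\le E/\nu$, with equality only if $C=Ec_\nu$.
\item[(b)] Every sequence of admissible functions whose costs have limit superior at most $E<\infty$ has a subsequence that converges pointwise to an admissible function of cost at most $E$. In particular, a finite $\mE_S(R)$ is attained.
\item[(c)] If $R$ is nonincreasing, then $\mE_S(R)\le\int_0^\infty R\,dN$.
\end{enumerate}
Moreover, $\lim_{S\to\infty}\mE_S(R)=\mE_\infty(R)$ for every $R$.
\end{lem}

The source of all our lower bounds is the following fact, proved in App.~\ref{app:info}.

\begin{lem}
\label{lem:info}
For every code of energy $E$ there is an admissible $C$ of cost at most $E$ such that $I(x;y)\le kC(N)$ at every noise level $N$.
\end{lem}

We now describe the scheme. As in \cite{LK}, each layer treats the estimate from the preceding layers as SI. Each layer is sent over several Costa bands at once, and each receiver uses the bands that are informative at its noise level.

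\begin{scheme}[Layered multi-band]
\label{sch:main}
Fix $\delta>0$. All the bands of all the layers are disjoint, and all the quantizers are independent.

\textit{\textbf{Transmitter:}} For each layer $\ell=1,\ldots,M$:
\begin{itemize}
\item Applies a $(1,1/\delta)$-quantizer to $x$.
\item Sends the index of the chosen word as the message of each one of finitely many Costa bands (Sch.~\ref{sch:costa}).
\end{itemize}

\textit{\textbf{Receiver:}} Starts from $\hx=\sqrt\gamma\,j/(1+\gamma)$ and $t=1+\gamma$. For each layer that it needs, in ascending order:
\begin{itemize}
\item Lists the words $w$ with
$\cos(w,\hx)\ge\sqrt{\frac{1-1/t}{1+1/\delta}}-\eta$ (all the words if $t=1$).
\item Picks a listed word $w$ whose index is accepted in all the bands of the layer (any word if there is none).
\item Replaces $\hx$ by $(t\hx+\delta w)/(t+\delta)$, and $t$ by $t+\delta$.
\end{itemize}
\end{scheme}

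Each layer raises the inverse distortion $t$ by $\delta$, and needs about $\delta/(2t)$ nats to do so. This suggests the following rate density for a requirement $D$. For $\beta>0$, with $\sup\emptyset=0$, let
\begin{align}
\label{eq:r}
  r_\beta(N)&\triangleq\sup_{\gamma:\ D(N,\gamma)\le\frac1{1+\gamma+\beta}}\ \frac1{2(1+\gamma+\beta)},\\
  R(N)&\triangleq\int_0^\infty r_\beta(N)\,d\beta .
\end{align}
Note that $r_\beta(N)$ is nonincreasing in $\beta$.

\begin{thm}
\label{thm:general}
For every requirement $D$ and every $S\in[0,\infty)$,
\begin{align}
\label{eq:general}
  \mE_S(R)\le\Emin(S)\le\int_0^\infty\mE_S(r_\beta)\,d\beta .
\end{align}
If $D$ is nondecreasing in $N$, then consequently
\begin{align}
\label{eq:two}
  \frac12\int_0^\infty\!\sqrt{\frac S{S+N}}\,R\,dN\le\Emin(S)\le\int_0^\infty\! R\,dN .
\end{align}
\end{thm}

The two bounds in \eqref{eq:general} are proved in Apps.~\ref{app:lower} and \ref{app:upper}; \eqref{eq:two} then follows from \eqref{eq:cost} and Lem.~\ref{lem:adm}(c).

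\begin{remark}[Dither]
\label{rem:dither}
The lower bounds also hold under an average energy constraint, and when the transmitter and the receivers share independent randomness. They therefore apply to dithered MLM schemes. A scheme that works for every interference sequence must obey them for every $S$.
\end{remark}

\subsection{Setting with Side Information of Unknown Quality}

The scaled SI $j/\sqrt\gamma$ differs from $x$ by noise of variance $1/\gamma$. We ask each receiver to reduce this variance by the factor $\mF(N)$, down to a resolution $\Dmin\in(0,1)$:
\begin{align}
\label{eq:univ}
  D(N,\gamma)=\max\Big\{\frac{\mF(N)}{\gamma},\ \frac1{\gamma+1/\Dmin}\Big\}.
\end{align}
The second term is the distortion obtained by combining the SI with a description of distortion $\Dmin$. The next theorem shows that some such floor is needed for the energy to be finite.

\begin{thm}
\label{thm:exact}
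For every $\mF:(0,\infty)\to(0,1]$, $\Dmin\in(0,1)$ and $S\in[0,\infty)$, the requirement \eqref{eq:univ} has
\begin{align}
\label{eq:exact}
  \Emin(S)=\mE_S(1-\mF)\cdot\frac12\log\frac1{\Dmin}.
\end{align}
\end{thm}

\begin{IEEEproof}
The condition in \eqref{eq:r} holds if and only if $1+\beta\le1/\Dmin$ and $(1-\mF(N))(1+\gamma+\beta)\ge1+\beta$. Hence $r_\beta=(1-\mF)/(2(1+\beta))$ for $1+\beta\le1/\Dmin$, and $r_\beta=0$ otherwise. By homogeneity, both sides of \eqref{eq:general} equal \eqref{eq:exact}.
\end{IEEEproof}

Thus, on a clean channel the energy per nat of resolution is the area of the largest rectangle with one corner at the origin and the opposite corner on the graph of $1-\mF$. Under strong interference it is half the least area under a convex majorant of $1-\mF$. We evaluate it for polynomial profiles in App.~\ref{app:poly}.

\begin{cor}
\label{cor:poly}
For the profile \eqref{eq:poly}, let $e_L(S)\triangleq\mE_S(1-\mF)/\tE$. If $L>1$, then $e_L(S)>e_L(0)$ for every $S>0$, and
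\begin{align}
  e_L(0)&=\frac{(L-1)^{1-1/L}}{L},\\
  e_L(\infty)&=\frac{\nu_L}{1+\nu_L^L}+\frac12\int_{2\nu_L}^\infty\frac{dN}{1+N^L},
  \label{eq:einf}
\end{align}
where
\begin{align}
\label{eq:nuL}
  \nu_L=\Big(\frac{2^L-L-1}{(L-1)2^L+1}\Big)^{1/L}.
\end{align}
For $L=2$ these are the values in \eqref{eq:headline}. If $L=1$ and $s=S/\tE$, then
\begin{align}
\label{eq:e1}
  e_1(S)=\begin{cases}1,&s\le1,\\ \sqrt{\frac{s}{s-1}}\,\log\big(\sqrt s+\sqrt{s-1}\big),&s>1.\end{cases}
\end{align}
\end{cor}

\subsection{Setting without Side Information}

We return to the requirement of \cite{KT,LK}: $D(N,0)=\mF(N)$, and $D=\infty$ for $\gamma>0$. Here $r_\beta(N)=1/(2(1+\beta))$ for $1+\beta\le1/\mF(N)$ and vanishes otherwise, so $R=\frac12\log(1/\mF)$.

\begin{thm}
\label{thm:noSI}
Let $\mF:(0,\infty)\to(0,1]$ be nondecreasing, and let $A\triangleq\int_0^\infty\log(1/\mF)\,dN\in[0,\infty]$. Then
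\begin{align}
\label{eq:A}
  \frac A4\le\liminf_{S\to\infty}\Emin(S)\le\sup_S\Emin(S)\le\frac A2 .
\end{align}
For the profile \eqref{eq:poly} with $L>1$, $A=\pi\tE/\sin(\pi/L)$. For $L=1$ and every $S>0$,
\begin{align}
\label{eq:linear}
  \frac14\log\Big(1+\frac S{\tE}\Big)\le\frac{\Emin(S)}{\tE}\le\frac32+\frac12\log\Big(1+\frac S{\tE}\Big).
\end{align}
\end{thm}

The proof is in App.~\ref{app:noSI}. The upper bound $A/2$ is the energy of a standard separate scheme, successive refinement \cite{EC} with one Costa code per layer. The new part is the lower bound. It shows that a profile can be met at all interference levels with bounded energy if and only if this separate scheme meets it with finite energy.

The distortion of MLM saturates as $N\to0$ when the scheme cancels interference and is tuned to a design noise level \cite[Th.~4]{KZ}. In our setting, no optimal code avoids this.

\begin{cor}[Saturation]
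\label{cor:floor}
Let $S>0$, and let $\mF$ be achievable without SI with energy $E$. If $\mF$ equals the optimal distortion $\e^{-2E/\nu}$ at some noise level $\nu$, then for all $N>0$,
\begin{align}
  \mF(N)\ge\e^{-2Ec_\nu(N)}\ge\mF(\nu)^{2+\nu/S}.
\end{align}
\end{cor}

\begin{IEEEproof}
By Th.~\ref{thm:general} and Lem.~\ref{lem:adm}(b), some admissible $C\ge\frac12\log(1/\mF)$ has cost at most $E$. Since $C(\nu)\ge E/\nu$, Lem.~\ref{lem:adm}(a) forces $C=Ec_\nu$. Finally, $c_\nu\le(2+\nu/S)/\nu$.
\end{IEEEproof}

\begin{remark}
The requirement \eqref{eq:univ} asks nothing of a receiver without SI. By subadditivity, imposing $D(N,0)=\mF(N)$ as well, for nondecreasing $\mF$, raises \eqref{eq:exact} by at most $A/2$, uniformly in $S$ and $\Dmin$.
\end{remark}

\section{Numerical Evaluation}
\label{s:numeric}

Table~\ref{tab} evaluates Cor.~\ref{cor:poly} and Th.~\ref{thm:noSI}. The loss due to interference is larger for the more graceful profiles, whose slowly decaying tails require bands at many design levels. It is unbounded as $L\to1$.

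\begin{table}[h]
\centering
\caption{Polynomial profiles. Left: exact constants with SI (rounded). Right: bounds without SI under strong interference.}
\label{tab}
\begin{tabular}{c|ccc|cc}
$L$ & $e_L(0)$ & $e_L(\infty)$ & Loss & $A/(4\tE)$ & $A/(2\tE)$\\ \hline
$1$   & $1$     & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
$1.5$ & $0.529$ & $1.211$  & $3.6$ dB & $0.907$  & $1.814$\\
$2$   & $0.5$   & $0.793$  & $2.0$ dB & $0.785$  & $1.571$\\
$3$   & $0.529$ & $0.637$  & $0.8$ dB & $0.907$  & $1.814$
\end{tabular}
\end{table}

\section{Summary and Discussion}
\label{s:summary}

On a clean channel, one input of energy $E$ can deliver $E/N$ nats per sample at all noise levels simultaneously. Under strong interference, the delivered information lies below a convex curve of area $2E$. Energy spent on one range of noise levels is then unavailable for another.

With SI of unknown quality, this restriction determines the minimum energy of the requirement \eqref{eq:univ} exactly. It thus gives the limit, for that requirement, of any extension of the layered MLM scheme of \cite{LK}. Without SI, it caps the gain of joint over separate coding at $3$~dB under strong interference.

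\section{Future Research}
\label{s:future}

The factor of two in \eqref{eq:A} remains open. Our lower bound uses the distortion at $\gamma=0$ only through the rate--distortion function, and a sharper bound would have to use more of the structure of the quadratic distortion. We also make no claim about the gap in \eqref{eq:BT}, which concerns $S=0$. Finally, Sch.~\ref{sch:main} relies on random codebooks and joint decoding; we do not know whether lattice layers as in \cite{LK} can attain \eqref{eq:exact}.

\appendices

\section{Proof of Lem.~\ref{lem:adm}}
\label{app:adm}

Parts (a) and (b) are trivial for $S=0$, so let $S>0$ in these parts. Write $g(N)=(S+N)C(N)$. The cost equals $\int g\,\omega\,dN$, where
\begin{align}
  \omega(N)\triangleq\tfrac12\sqrt S\,(S+N)^{-3/2}
\end{align}
is a probability density on $(0,\infty)$.

(a) If the convex function $g$ had a positive slope anywhere, it would grow at least linearly and the cost would be infinite. So $g$ and $C$ are nonincreasing and continuous. Let $a=2\nu+\nu^2/S$, so that $\sqrt{S+a}=(S+\nu)/\sqrt S$. Direct integration gives
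\begin{align}
  \int_0^a\omega\,dN&=\frac{\nu}{S+\nu},\\
  \int_0^a(a-N)\,\omega\,dN&=\big(\sqrt{S+a}-\sqrt S\big)^2=\frac{\nu^2}{S}.
\end{align}
Since $(S+N)c_\nu=(S/\nu^2)(a-N)^+$, the function $c_\nu$ has unit cost. The two identities also show that the normalized restriction of $\omega$ to $(0,a)$ has mean $a-\nu(S+\nu)/S=\nu$. By Jensen's inequality,
\begin{align}
  E\ge\int_0^ag\,\omega\,dN\ge\frac{\nu}{S+\nu}\,g(\nu)=\nu C(\nu).
\end{align}
Equality requires $g$ to be affine on $(0,a)$ and zero on $(a,\infty)$. By continuity, $g$ is then a multiple of $(a-N)^+$, so $C=Ec_\nu$.

(b) By (a), the functions $g$ are convex and locally uniformly bounded on $(0,\infty)$. A subsequence therefore converges pointwise to a convex function, and Fatou's lemma bounds its cost.

(c) Assume that $R$ is integrable. For $0<b<\sup R$, let $\nu(b)=\sup\{N:R(N)\ge b\}$. Since $\nu c_\nu\ge1$ on $(0,\nu]$, the function $C=\int\nu(b)c_{\nu(b)}\,db$ majorizes $R$. It is admissible, with cost $\int\nu(b)\,db=\int R\,dN$.

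It remains to find the limit. Let $C\ge R$ be convex and integrable, and set $g(N)=(S+N)C(N)+2\int_N^\infty C$. Then $g''=(S+N)C''\ge0$ as a distribution. So $g/(S+N)\ge R$ is admissible, with cost
\begin{align}
  \int_0^\infty\Big(2-\frac32\sqrt{\frac S{S+N}}\Big)C\,dN\ \xrightarrow[S\to\infty]{}\ \frac12\int_0^\infty C\,dN .
\end{align}
Hence $\limsup\mE_S(R)\le\mE_\infty(R)$. Conversely, take $S_i\to\infty$ and admissible $C_i\ge R$ with convergent costs. Each $C_i$ is convex, being a product of two nonnegative nonincreasing convex functions, and is at most its cost divided by $N$. A subsequence converges pointwise to a convex $C\ge R$. By Fatou's lemma, $\frac12\int C\,dN$ is at most the limit of the costs. Hence $\liminf\mE_S(R)\ge\mE_\infty(R)$. \hfill\IEEEQED

\section{Proof of Lem.~\ref{lem:info}}
\label{app:info}

For $S=0$ the lemma is the capacity bound $I(x;y)\le kE/N$. Let $S>0$.

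\begin{lem}
\label{lem:flow}
Let $T\in\reals^n$ have law $\mu$ and a finite second moment, and let $H(N)\triangleq\KL(\mu*\mN_N\|\mN_{S+N})$. Then $(S+N)H(N)$ is convex. Moreover, for every coupling of $T$ with $V\sim\mN_S$,
\begin{align}
\label{eq:evi}
  \int_0^\infty\sqrt{\frac S{S+N}}\,H(N)\,dN\le\E\|T-V\|^2 .
\end{align}
\end{lem}

Inequality \eqref{eq:evi} is an integrated form of the evolution variational inequality of the Ornstein--Uhlenbeck flow \cite{AGS}. Closely related comparisons between Gaussian correlation and integrated estimation error appear in \cite{Zadik,IMMSE}. We include a direct proof.

\begin{IEEEproof}
Let $Z\sim\mN_1$ be independent of $T$, and let $\kappa=\E\|T\|^2-nS$. Expanding the relative entropy,
\begin{multline}
\label{eq:hH}
  h(T+\sqrt NZ)=\frac n2\log\big(2\pi\e(S+N)\big)\\+\frac{\kappa}{2(S+N)}-H(N).
\end{multline}

\textit{Convexity.} Append to $T$ independent centered Gaussian coordinates of variance $S$, up to dimension $n'$. This changes neither $H$ nor $\kappa$. By Th.~\ref{thm:costa} and \eqref{eq:hH},
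\begin{align}
  p_{n'}(N)=(S+N)\exp\Big\{\frac1{n'}\Big(\frac{\kappa}{S+N}-2H(N)\Big)\Big\}
\end{align}
is concave. As $n'\to\infty$, the convex functions $n'(S+N-p_{n'})$ converge to $2(S+N)H-\kappa$, which is therefore convex.

\textit{The integral.} For $s\ge0$, let
\begin{align}
  m(s)\triangleq\sup\E\ip{G}{T+sZ},
\end{align}
where the supremum is over all $G\sim\mN_1$ jointly distributed with $(T,Z)$. The function $m$ is a supremum of affine functions with slopes in $[-n,n]$, so it is convex and Lipschitz.

Fix $s>0$ at which $m$ is differentiable. By Th.~\ref{thm:brenier}, the supremum is attained by $G=\nabla\varphi(T+sZ)$ with $\varphi$ convex, and so $m'(s)=\E\ip GZ$. Let $\lambda=s/\sqrt{S+s^2}$. Given $T$, the vector $G/\lambda$ is the gradient of a convex function of $Z$, so it is optimally coupled with $Z$. Apply Th.~\ref{thm:talagrand} given $T$ and average. Since $h(Z)=h(G)$, this gives
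\begin{align}
  \frac{m'(s)}{\lambda}&\ge n-n\log\lambda-I(T;G)\nonumber\\
  &\ge n-n\log\lambda-I(T;T+sZ)\nonumber\\
  &=n+H(s^2)-\frac{\kappa}{2(S+s^2)} ,
\end{align}
where the second line is data processing and the third is \eqref{eq:hH}. Multiplying by $\lambda$ and integrating over $(0,s)$,
\begin{multline}
  m(s)-m(0)\ge n\big(\sqrt{S+s^2}-\sqrt S\big)+\frac12\int_0^{s^2}\!\frac{H(N)\,dN}{\sqrt{S+N}}\\
  -\frac\kappa2\Big(\frac1{\sqrt S}-\frac1{\sqrt{S+s^2}}\Big).
\end{multline}
By the Cauchy--Schwarz inequality, $m(s)\le\sqrt{n(\E\|T\|^2+ns^2)}=n\sqrt{S+s^2}+o(1)$ as $s\to\infty$. Letting $s\to\infty$ and multiplying by $2\sqrt S$ bounds the left side of \eqref{eq:evi} by
\begin{align}
  2nS+\kappa-2\sqrt S\,m(0)\le nS+\E\|T\|^2-2\,\E\ip VT ,
\end{align}
which equals $\E\|T-V\|^2$.
\end{IEEEproof}

Now fix a code. Given $x$, the interference $v$ still has law $\mN_S$. Apply Lem.~\ref{lem:flow}, conditionally on $x$, to $T=u+v$ and $V=v$, and call the resulting function $H_x$. Let $C(N)=\frac1k\E H_x(N)$. Then
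\begin{align}
  I(x;y)=kC(N)-\KL(P_y\|\mN_{S+N})\le kC(N).
\end{align}
By convexity of the relative entropy, $kC(N)\le\E\|u\|^2/(2N)<\infty$. By Lem.~\ref{lem:flow}, $(S+N)C$ is convex and the cost of $C$ is at most $\E\|u\|^2/(2k)\le E$.

Only the average energy was used. If there is shared randomness, condition on it together with $x$ in the definition of $H_x$, and regard it as part of the receiver's observation in $I(x;y)$ and in App.~\ref{app:lower}. This proves Rem.~\ref{rem:dither} as well. \hfill\IEEEQED

\section{Proof of the Lower Bound of Th.~\ref{thm:general}}
\label{app:lower}

We use two properties of the distortion of any code.

First, $j$, $x$, $y$ form a Markov chain, so $I(x;y)\ge I(j;y)=I(x;j)-I(x;j|y)$. Apply Th.~\ref{thm:gsv} to both terms and let the SI quality tend to infinity:
\begin{align}
\label{eq:area}
  \frac1kI(x;y)\ge\frac12\int_0^\infty\Big(\frac1{1+\gamma}-d(N,\gamma)\Big)d\gamma .
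\end{align}
The integrand is nonnegative.

Second, $1/d(N,\gamma)-\gamma$ is nondecreasing in $\gamma$. Indeed, SI of quality $\gamma+\Delta$ is equivalent to SI of quality $\gamma$ together with an observation of $x$ in independent noise of variance $1/\Delta$. The best convex combination of this observation with an estimate of distortion $d$ has distortion $1/(1/d+\Delta)$.

Let $D$ be achievable with energy $E$, and take a sequence of codes with $\epsilon\to0$. By Lems.~\ref{lem:info} and \ref{lem:adm}(b), along a subsequence their functions $C$ converge to an admissible $C$ of cost at most $E$. Let $\bar d\le D$ be the pointwise limit superior of the distortions along this subsequence. It inherits the second property. By \eqref{eq:area} and Fatou's lemma,
\begin{align}
  C(N)&\ge\frac12\int_0^\infty\Big(\frac1{1+\gamma}-\bar d(N,\gamma)\Big)d\gamma\nonumber\\
  &=\int_0^\infty\!\!\int_0^\infty\frac{\mathbf 1\big\{\bar d(N,\gamma)\le\frac1{1+\gamma+\beta}\big\}}{2(1+\gamma+\beta)^2}\,d\gamma\,d\beta .
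\end{align}
Fix $\beta$. If $\gamma_0$ satisfies the condition in \eqref{eq:r}, then by the second property the indicator equals one for all $\gamma\ge\gamma_0$. The inner integral is then at least $1/(2(1+\gamma_0+\beta))$. Taking the supremum over $\gamma_0$ shows that it is at least $r_\beta(N)$. Thus $C\ge R$, and $E\ge\mE_S(R)$. \hfill\IEEEQED

\section{Proof of the Upper Bound of Th.~\ref{thm:general}}
\label{app:upper}

Say that a sequence (in $k$) of estimates $\hx$ has \emph{precision} $t\ge1$ if $\frac1k\|\hx\|^2$ and $\frac1k\ip{\hx}{x}$ both tend to $1-1/t$. Then $\frac1k\|x-\hx\|^2\to1/t$. The initial estimate of Sch.~\ref{sch:main} has precision $1+\gamma$.

\begin{lem}[One layer]
\label{lem:layer}
Let $C$ be admissible with cost less than $E$, and consider finitely many pairs $(N,t)$ with
\begin{align}
\label{eq:decodable}
  \tfrac12\log(1+\delta/t)<C(N).
\end{align}
There is a layer of energy $E$ that, for each of these pairs, turns an estimate $\hx$ of precision $t$ into one of precision $t+\delta$ at noise level $N$. Here the quantizers, interference and noise of the layer are independent of $(x,\hx)$.
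\end{lem}

\begin{IEEEproof}
\textit{Choice of bands.} We first replace $C$ by a finite sum $\sum_iE_ic_{\nu_i}$ with $\sum_iE_i<E$ that still satisfies \eqref{eq:decodable}. For $S=0$ it already has this form. For $S>0$, replace $g=(S+N)C$ by the maximum of zero and supporting lines of $g$ at the given noise levels. This keeps the values at these levels and does not raise the cost. The result has the form $b_0+\sum_{i\ge1}b_i(a_i-N)^+$ with $b_i\ge0$ and $a_i>0$. Replace $b_0$ by $b_0(1-N/a_0)^+$, with $a_0$ large enough to preserve \eqref{eq:decodable}. By \eqref{eq:cnu}, every term is now a multiple of some $(S+N)c_\nu$. Since $c_\nu$ has unit cost, the multiples sum to less than $E$.

Use one Costa band for each pair $(E_i,\nu_i)$. Then $\frac1k\|u\|^2\to2\sum_iE_i<2E$. If $\|u\|^2$ exceeds $2kE$, which has vanishing probability, send zero instead.

\textit{Decoding.} Let $w$ be the word chosen for $x$. By Lem.~\ref{lem:sphere}(b),
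\begin{align}
\label{eq:gram}
  \tfrac1k\ip wx\to1,\qquad\tfrac1k\ip w{\hx}\to1-\tfrac1t,
\end{align}
while $\frac1k\|w\|^2=1+1/\delta$. So $w$ is listed with probability tending to one, and by Sec.~\ref{s:dpc} its index is also accepted in all the bands.

There are $\lceil(1+\delta)^{k/2}\rceil$ words, each independent of $\hx$, and
\begin{align}
  1-\frac{1-1/t}{1+1/\delta}=\frac{1+\delta/t}{1+\delta}.
\end{align}
Fix $\zeta>0$, and take $B$ large, then $\eta$ small, then $k$ large. By Lem.~\ref{lem:sphere}(a), the expected size of the list is at most $(1+\delta/t)^{k/2}\e^{k\zeta}$. Given $x$, $\hx$, the source quantizer and the channel outputs, the band quantizers of a wrong index are independent and keep their original law. By Sec.~\ref{s:dpc}, that index is accepted in all the bands with probability at most $\exp\{-k(\sum_iE_ic_{\nu_i}(N)-\zeta)\}$. For small $\zeta$, \eqref{eq:decodable} and the union bound show that the receiver picks $w$ with probability tending to one.

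\textit{Update.} For $\hx'=(t\hx+\delta w)/(t+\delta)$, \eqref{eq:gram} gives
\begin{align}
  \tfrac1k\ip{\hx'}x&\to\frac{t-1+\delta}{t+\delta},\\
  \tfrac1k\|\hx'\|^2&\to\frac{t(t-1)+2\delta(t-1)+\delta^2+\delta}{(t+\delta)^2}.
\end{align}
Both limits equal $1-1/(t+\delta)$.
\end{IEEEproof}

Assume that the upper bound in \eqref{eq:general} is finite. Let $\delta<1/2$ and $M=\lceil\delta^{-2}\rceil$. Since $\mE_S(r_\beta)$ is nonincreasing in $\beta$, we can choose admissible functions $C_\ell\ge\frac{\delta}{1-2\delta}r_{\ell\delta}$ for $\ell=1,\ldots,M$, and layer energies that exceed their costs, with total energy at most
\begin{align}
\label{eq:total}
  \frac1{1-2\delta}\int_0^\infty\mE_S(r_\beta)\,d\beta+\delta .
\end{align}

\textit{Reduction to finitely many receivers.} If $\gamma\ge1/\delta$, the SI alone gives distortion below $\delta$. Otherwise, round $\gamma$ down to a multiple $\gamma'$ of $\delta$, and let
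\begin{align}
  i=\min\Big\{M,\ \Big\lfloor\frac{(1/D(N,\gamma)-1-\gamma)^+}{\delta}\Big\rfloor\Big\}.
\end{align}
For $1\le\ell\le i$, \eqref{eq:r} gives $r_{\ell\delta}(N)\ge1/(2(1+\gamma+\ell\delta))$. Also, $1+\gamma'+(\ell-1)\delta\ge(1-2\delta)(1+\gamma+\ell\delta)$. Therefore
\begin{align}
\label{eq:qualify}
  \frac{\delta}{2(1+\gamma'+(\ell-1)\delta)}\le C_\ell(N),\qquad\ell=1,\ldots,i .
\end{align}
Only finitely many pairs $(\gamma',i)$ occur. For each of them with $i\ge1$, Lem.~\ref{lem:adm}(a) shows that there is a largest noise level $N'$ satisfying \eqref{eq:qualify}. Call $(N',\gamma')$ the reference receiver of the pair. Then $d(N,\gamma)\le d(N',\gamma')$.

\textit{Distortion.} Since $\log(1+a)<a$ for $a>0$, \eqref{eq:qualify} implies \eqref{eq:decodable} for each of the first $i$ layers. Design the layers by Lem.~\ref{lem:layer} for the reference receivers. Each of them then reaches precision $t=1+\gamma'+i\delta$. Project its final estimate on the ball of radius $\sqrt k$. This changes the estimate with vanishing probability and makes the error uniformly integrable, so
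\begin{align}
  \E\big(\tfrac1k\|x-\hx\|^2-\tfrac1t\big)^+\to0 .
\end{align}
Sum this over the reference receivers. For large $k$, some realization of the quantizers makes the sum less than $\delta$.

For this code, $d(N,\gamma)\le1/t+\delta$; for $i=0$ this holds by the SI alone. By the choice of $i$, either $t\ge1/\delta$ or $t\ge1/D(N,\gamma)-2\delta$. Since $t\ge1$, both cases give $1/t\le D(N,\gamma)+2\delta$. Hence $d\le D+3\delta$ everywhere. Letting $\delta\to0$ in \eqref{eq:total} completes the proof. \hfill\IEEEQED

\section{Proof of Cor.~\ref{cor:poly}}
\label{app:poly}

By scaling, take $\tE=1$, and let $f(N)=1-\mF(N)=1/(1+N^L)$.

Let $L>1$. The function $Nf(N)$ is maximized at $\nu=(L-1)^{-1/L}$, which gives $e_L(0)$. Suppose that $e_L(S)\le e_L(0)$ for some $S>0$. By Lem.~\ref{lem:adm}(a,b), an optimal majorant of $f$ then equals $e_L(0)c_\nu$. This is impossible, since $c_\nu$ vanishes for large $N$ and $f$ does not.

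For \eqref{eq:einf}, let $\nu=\nu_L$. By Jensen's inequality on $(0,2\nu)$, every convex $C\ge f$ satisfies
\begin{align}
\label{eq:hh}
  \int_0^\infty C\,dN\ge2\nu f(\nu)+\int_{2\nu}^\infty f\,dN .
\end{align}
Let $\psi$ be the tangent to $f$ at $\nu$. With $b=\nu^L$, the equation $\psi(2\nu)=f(2\nu)$ reads
\begin{align}
  \big(1-(L-1)b\big)\big(1+2^Lb\big)=(1+b)^2 ,
\end{align}
and \eqref{eq:nuL} solves it. So $\psi-f$ has a double zero at $\nu$ and a zero at $2\nu$. The sign of $f''$ is that of $(L+1)N^L-(L-1)$, so $f$ is first concave and then convex. By Rolle's theorem, its inflection point lies in $(\nu,2\nu)$.

To the left of this point, $\psi-f$ is convex with a double zero, so it is nonnegative. Between this point and $2\nu$ it is concave with nonnegative end values, so it is nonnegative there too, and $\psi'\le f'(2\nu)$. Hence the function equal to $\psi$ on $(0,2\nu]$ and to $f$ afterwards is a convex majorant of $f$. It attains equality in \eqref{eq:hh}, which proves \eqref{eq:einf}. For $L=2$, $\nu_L=1/\sqrt5$, which gives \eqref{eq:headline}.

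Let $L=1$. By Lem.~\ref{lem:adm}(a), $e_1(S)\ge\sup_NNf(N)=1$. If $S\le1$, then $1/(S+N)\ge f$ is admissible with unit cost. If $S>1$, then $(S+N)f$ is convex, so $f$ is its own best majorant. With $a=\sqrt{S+N}$, its cost is $\sqrt S\int_{\sqrt S}^\infty da/(a^2-S+1)$, which equals \eqref{eq:e1}. \hfill\IEEEQED

\section{Proof of Th.~\ref{thm:noSI}}
\label{app:noSI}

Substituting $R=\frac12\log(1/\mF)$ in \eqref{eq:two} and using monotone convergence gives \eqref{eq:A}. For \eqref{eq:poly} with $L>1$, integration by parts gives
\begin{align}
  A=\tE\int_0^\infty\frac{L\,da}{1+a^L}=\frac{\pi\tE}{\sin(\pi/L)} .
\end{align}

Let $L=1$. We have $\log(1+\tE/N)\ge\tE/(\tE+N)$ and $\sqrt{S/(S+N)}\ge S/(S+\tE+N)$. Hence, by \eqref{eq:two},
\begin{align}
  \Emin(S)&\ge\frac14\int_0^\infty\frac{S\tE\,dN}{(\tE+N)(S+\tE+N)}\nonumber\\
  &=\frac{\tE}4\log\Big(1+\frac S{\tE}\Big).
\end{align}

For the upper bound, serve the noise levels $N\ge S$ by sending $u=\sqrt{2\tE}\,x$ in a separate band and treating the interference as noise. This uses energy $\tE$ and gives distortion $1/(1+2\tE/(S+N))\le\mF(N)$. To meet the energy constraint for all $x$, send zero when $\|x\|^2>k(1+\epsilon)$. This moves the linear estimate by at most $\|x\|$ on an event of vanishing probability, so its effect vanishes uniformly in $N$.

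Serve the levels $N<S$ by applying \eqref{eq:A} to the profile that equals $\mF$ on $(0,S)$ and one elsewhere. This needs energy at most
\begin{align}
  \frac12\int_0^S\log\Big(1+\frac{\tE}N\Big)dN
  \le\frac{\tE}2+\frac{\tE}2\log\Big(1+\frac S{\tE}\Big).
\end{align}
Adding the two energies gives \eqref{eq:linear}. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{KT} E.~K\"oken and E.~Tuncel, ``On minimum energy for robust Gaussian joint source--channel coding with a distortion--noise profile,'' in \emph{Proc. IEEE ISIT}, 2017, pp.~1668--1672.

\bibitem{BT} M.~Baniasadi and E.~Tuncel, ``Minimum energy analysis for robust Gaussian joint source--channel coding with a square-law profile,'' in \emph{Proc. ISITA}, 2020, pp.~51--55; arXiv:1908.01463.

\bibitem{BKT} M.~Baniasadi, E.~K\"oken, and E.~Tuncel, ``Minimum energy analysis for robust Gaussian joint source--channel coding with a distortion--noise profile,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~12, pp.~7702--7713, 2022.

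\bibitem{LK} O.~Lev and A.~Khina, ``Universal joint source--channel coding under an input energy constraint,'' arXiv:2109.02337, 2021.

\bibitem{Costa83} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, pp.~439--441, 1983.

\bibitem{MS} N.~Merhav and S.~Shamai, ``On joint source--channel coding for the Wyner--Ziv source and the Gel'fand--Pinsker channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~11, 2003.

\bibitem{KZ} Y.~Kochman and R.~Zamir, ``Joint Wyner--Ziv/dirty-paper coding by modulo-lattice modulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009; arXiv:0801.0815.

\bibitem{WNC} M.~P. Wilson, K.~Narayanan, and G.~Caire, ``Joint source channel coding with side information using hybrid digital analog codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~10, 2010; arXiv:0802.3851.

\bibitem{NTG} J.~Nayak, E.~Tuncel, and D.~G\"und\"uz, ``Wyner--Ziv coding over broadcast channels: Digital schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~4, 2010; arXiv:0911.4167.

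\bibitem{Tuncel} E.~Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1469--1482, 2006.

\bibitem{BTSI} M.~Baniasadi and E.~Tuncel, ``Robust Gaussian JSCC under the near-infinity bandwidth regime with side information at the receiver,'' in \emph{Proc. IEEE ISIT}, 2021.

\bibitem{Costa85} M.~H.~M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~6, pp.~751--760, 1985.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

\bibitem{Villani} C.~Villani, \emph{Topics in Optimal Transportation}. Providence, RI: AMS, 2003.

\bibitem{Talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, pp.~587--600, 1996.

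\bibitem{Shannon} C.~E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, pp.~611--656, 1959.

\bibitem{EC} W.~H.~R. Equitz and T.~M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~2, 1991.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd~ed. Basel: Birkh\"auser, 2008.

\bibitem{Zadik} I.~Zadik, ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' arXiv:2605.30321, 2026.

\bibitem{IMMSE} ``Integrated minimum mean-square error and entropic optimal transport,'' arXiv:2612.49174.

\end{thebibliography}

\end{document}
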